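\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\MM}{\mathrm{MM}}

\begin{document}

\title{Detecting the large entries of a sparse covariance matrix in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sample covariance matrix $S$ of $n$ observations in dimension $p$ has $p^2$ entries, of which often only a few matter. Shwartz and Nadler showed that if each row of $S$ consists of at most $r$ large entries and a remainder of small Euclidean norm, then the large entries can be found in $O(npr\log^2p)$ operations. They asked whether the logarithmic factors can be reduced. We show that, for every fixed $\epsilon>0$, the task takes only
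\[
O(np+nr^{2+\epsilon})
\]
operations. This is linear in the size of the data, with no logarithmic factor, for every $n$ and every $r\le p^{1/2-\delta}$. The exponent $1/2$ cannot be increased, and for $nr\le p$ the whole bound is optimal up to the factor $r^\epsilon$. The algorithm also tolerates a remainder that is larger by a factor of order $p^{1/6}$, and it makes no assumption on the variances. The sharp range of $r$ uses the recent bound $\omega\le 9/4$ on the exponent of matrix multiplication. With the earlier bound $\omega<2.372$, the time is linear for $r\le p^{0.457}$.
\end{abstract}

\section{Introduction}

Consider $n$ observations of a $p$-dimensional random vector, and let $S$ be their sample covariance matrix. The data consist of $np$ numbers, whereas forming $S$ from its definition takes order $np^2$ operations. When each variable is strongly related to only a few others, almost all of this work goes into entries that are later discarded. One would then like to find the large entries at a cost close to that of reading the data.

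Shwartz and Nadler \cite{SN} studied this problem under the following hypothesis: every row of $S$ has at most $r$ entries of magnitude at least $\mu$, and its other entries have Euclidean norm at most $R<\mu/2$. Their main result \cite[Theorem 2]{SN} finds the large entries in $O(npr\log^2p)$ operations. Since evaluating $pr$ known entries one by one costs order $npr$, they asked whether the logarithmic overhead can be reduced or is forced by a lower bound.

We show that the logarithmic factors can be removed, and that in a wide range the factor $r$ can be removed too. Our main result, Theorem \ref{thm:main}, is an algorithm that performs $O(np+nr^{2+\epsilon})$ operations. On any data set it estimates every entry of $S$ to within $p^{-1/6}R_r(S)$, where $R_r(S)$ is the largest norm of a row of $S$ after its $r$ largest entries are deleted. Under the hypothesis of \cite{SN}, thresholding this estimate gives exactly the set of large entries. The time is $O(np)$ for $r\le p^{1/2-\delta}$. If the exact values of the large entries are also wanted, $O(npr)$ operations suffice for all $r\le p^{1-\delta}$.

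The result combines two algorithms. The first, in Section \ref{sec:hash}, hashes the rows and the columns of $S$ into polynomially more buckets than are needed. Each pass over the data then reveals a constant fraction of the bits of every large entry's position, so a constant number of passes suffices. The remaining cost is a dense matrix product, which is cheap enough when $n$ is large.

The second algorithm, in Section \ref{sec:sample}, handles small $n$ and contains the main new idea. The matrix $S$ has rank at most $n$, so about $n$ of its rows determine all the others. These rows are themselves approximately sparse. We estimate them with the first algorithm, and obtain an approximate factorization of $S$ in which one factor has only about $nr$ nonzero entries. The dense product is thereby replaced by a sparse one. Choosing the rows by their leverage scores keeps the error of this factorization small, however ill-conditioned the data are.

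Section \ref{sec:sample} ends with the main theorem and a matching lower bound. In Section \ref{sec:pop} we apply the theorem to a sparse population matrix. The proofs are in the appendix.

\subsection{Related works}

Our problem is an instance of approximately sparse matrix multiplication. Pagh's algorithm \cite{Pagh} solves it in $O(npr\,\mathrm{polylog}\,p)$ operations. The strongest general result we know is that of Bringmann, Fischer and Nakos \cite{BFN}. They reduce the approximately sparse problem, with polylogarithmic overhead, to the exactly sparse one, for which see \cite{ABFK,BGGW,Graia}. On dense data, their approach leads to products of a $p\times n$ matrix by an $n\times r$ matrix, up to logarithmic factors. With the current bounds on rectangular multiplication \cite{Uz}, this takes time $(np)^{1+o(1)}$ when $1/\log r\ge1/\log n+1/\log p$, and polynomially more for polynomially larger $r$. Theorem \ref{thm:main} gives strictly linear time, in a range of $r$ that does not shrink with $n$. It is polynomially faster, for example, at $n=r=\sqrt p$ (Table \ref{tab}). The problem in \cite{BFN} is more general than ours, as the large entries there may be concentrated in a few rows or columns.

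Summing random groups of vectors on both sides and then applying fast matrix multiplication is the basis of the correlation detection algorithms of Valiant \cite{Val}, Karppa, Kaski and Kohonen \cite{KKK}, and Alman \cite{Alm}. These work with very few samples, but their cost depends on the size of the large inner products relative to the norms of the vectors. We do not improve their exponent for the light bulb problem. The closest predecessor of Section \ref{sec:hash} is the Cartesian sketch of Cormode and Dark \cite{CD}. It is a two-sided version of CountSketch \cite{CCF}, from which, as in \cite{Pagh}, positions are decoded using logarithmically many sketches. The idea of reading many bits at once when the noise is low appears in \cite{IPW}.

Several tools come from randomized linear algebra. Paying a polynomial oversampling factor to remove a logarithm from the leading term is a standard device there \cite{CW,NN,LMP,CLMMPS}, and Lemma \ref{lem:lev} follows these works. Sampling by leverage scores, and expressing a matrix through the sampled rows, go back to \cite{DMM,SS}. What we add is to replace the sampled rows by sparse estimates, and to show that sparse recovery can still be run on the resulting matrix.

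\section{Notation and Problem Setup}\label{sec:setup}

Let $n\ge2$ and $[p]=\{1,\dots,p\}$. Let $X\in\R^{p\times n}$ have rows $\x_1^T,\dots,\x_p^T$, where $\x_i$ holds the centered observations of the $i$-th variable. With $Y=X/(n-1)$,
\[
S=XY^T .
\]
Both factors are obtained from the data in $O(np)$ operations. Theorems \ref{thm:hash}--\ref{thm:main} hold for arbitrary $X,Y\in\R^{p\times n}$, so they also cover cross-covariance matrices.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|M\|_{\max}=\max_{ij}|M_{ij}|$. The submatrix of $M$ with rows in a set $A$ is $M_A$, and the $j$-th column of $M$ is $M^{(j)}$. Let $J_\mu(M)=\{(i,j):|M_{ij}|\ge\mu\}$. Following \cite{SN}, a symmetric matrix is \emph{$(r,\mu,R,2)$-sparse} if each row has at most $r$ entries of magnitude at least $\mu$, and the rest of the row has norm at most $R$.

For a vector $v$, let $v_{-r}$ be $v$ with its $r$ entries of largest magnitude set to zero. Define
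\[
R_r(S)=\max\{\|v_{-r}\|:\ v\text{ is a row or a column of }S\}.
\]
An $(r,\mu,R,2)$-sparse matrix has $R_r(S)\le R$. For $\eta>0$ and a vector or matrix $v$, let
\[
N_\eta(v)=\sum_j\min\{1,v_j^2/\eta^2\},
\]
the sum being over all entries. In the analysis we fix any $R>0$ with $R\ge R_r(S)$, and put
\begin{equation}\label{eq:eta}
\eta=\frac{R}{2\sqrt r},\qquad s=\min\{5r,p\}.
\end{equation}
Then $N_\eta(v)\le s$ for every row and column $v$ of $S$. The algorithms use neither $R$ nor $\eta$. Hence we may take $R=R_r(S)$ when this is positive, and the case $R_r(S)=0$ follows by letting $R\downarrow0$.

\paragraph{Problem Setup.} Given the data and $r$, we seek an entrywise estimate $\hat S$ of $S$, stored as a list of its nonzero entries. Thresholding $\hat S$ will give $J_\mu(S)$. As in \cite{SN}, we count exact operations on real numbers. Addition, subtraction, multiplication, division, comparison, operations on indices, and drawing a uniform or Gaussian variable each have unit cost. No rounding operation on reals is used. All our running times hold in the worst case.

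\paragraph{Conventions.} Fix a small constant $\gamma>0$, and let $P=\lceil p^\gamma\rceil$ and $D=\lceil1/\gamma\rceil$. Constants in $O(\cdot)$ may depend on $\gamma$. We write $P^{O(1)}$ for a quantity that is $O(P^c)$ with $c$ an \emph{absolute} constant. Given $\epsilon>0$, we can therefore choose $\gamma$ so that all these quantities are $O(p^\epsilon)$. We assume that $p$ exceeds a constant depending on $\gamma$, since otherwise $S$ can be computed directly in $O(np)$ operations.

\paragraph{Matrix multiplication.} Let $\omega\in[2,3]$ be the exponent of matrix multiplication in characteristic zero, so that two $N\times N$ matrices can be multiplied in $N^{\omega+o(1)}$ operations. It is known that $\omega<2.372$ \cite{ADVXXZ}. A recent preprint \cite{OAI} proves $\omega\le9/4$; see also \cite[Corollary 1.2]{Uz}. Let $\MM(a,b,c)$ be the cost of multiplying an $a\times b$ matrix by a $b\times c$ matrix. Cutting into square blocks of side $\min\{K,n\}$ gives, for $K\le pP^{O(1)}$,
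\begin{equation}\label{eq:mm}
\MM(K,n,K)\le P^{O(1)}\left(K^2n^{\omega-2}+nK^{\omega-1}\right).
\end{equation}

\section{Sparse covariance estimation via hashing}\label{sec:hash}

We first describe a sketch of an arbitrary $a_1\times a_2$ matrix $M$ with $a_1,a_2\le p$. It has two integer parameters $K_1,K_2$. Draw uniformly random functions $h:[a_1]\to[K_1]$ and $g:[a_2]\to[K_2]$. For every row $i$ and column $j$, draw $\alpha_i,\alpha_i',\beta_j,\beta_j'$ uniformly from $\{\pm1,\dots,\pm P\}$. All choices are independent.

Let $d_1(i),\dots,d_D(i)$ be the base-$P$ digits of $i-1$. For $\ell\in[D]$, let $H_\ell$ be the $K_1P\times a_1$ matrix whose $i$-th column has one nonzero entry, equal to $1/\alpha_i$, in row $(h(i),d_\ell(i))$. Define the $K_2P\times a_2$ matrix $G_\ell$ in the same way from $g$ and $\beta$. Define $H_0,G_0$ like $H_1,G_1$, with $\alpha',\beta'$ in place of $\alpha,\beta$. The sketch is
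\[
\Phi_\ell=H_\ell MG_\ell^T,\qquad \ell=0,1,\dots,D .
\]
Each $\Phi_\ell$ is an array of $P\times P$ blocks indexed by $[K_1]\times[K_2]$. The entry $M_{ij}$ contributes to exactly one entry of $\Phi_\ell$, which lies in block $(h(i),g(j))$. We denote that entry by $\Phi_\ell[i,j]$.

Algorithm \ref{alg:decode} reads the digits of a position from the largest entries of a block. It then forms two estimates of the value at that position, and uses their difference as an error bar for soft thresholding. This makes the error at most $|M_{ij}|$ on small entries, without knowledge of the noise level. Section \ref{sec:sample} depends on this property.

\begin{algorithm}[t]
\caption{\texttt{Decode}$(\Phi_0,\dots,\Phi_D)$}\label{alg:decode}
\begin{algorithmic}[1]
\STATE Set $\hat M=0$
\FOR{each block $(u,v)\in[K_1]\times[K_2]$}
\STATE For each $\ell\in[D]$, find a position $(e_\ell,f_\ell)$ of largest magnitude in block $(u,v)$ of $\Phi_\ell$
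\STATE Let $i,j$ be the indices with $d_\ell(i)=e_\ell$ and $d_\ell(j)=f_\ell$ for all $\ell\in[D]$
\IF{$i\le a_1$, $j\le a_2$ and $(h(i),g(j))=(u,v)$}
\STATE Set $z=\alpha_i\beta_j\Phi_1[i,j]$, \ $z'=\alpha_i'\beta_j'\Phi_0[i,j]$, \ $\lambda=24P^3|z-z'|$
\STATE Set $\hat M_{ij}$ to the point of $[z-\lambda,z+\lambda]$ nearest to $0$
\ENDIF
\ENDFOR
\RETURN $\hat M$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sketch}
Algorithm \ref{alg:decode} takes $O(K_1K_2P^2)$ operations and returns at most $K_1K_2$ nonzero entries. Suppose that $N_\eta\le K_1/P^{11}$ on every column of $M$, that $N_\eta\le K_2/P^{11}$ on every row, and that $N_\eta(M)\le K_1K_2/P^{11}$. Then for each $(i,j)$,
\[
\Pr\left[\,|\hat M_{ij}-M_{ij}|>\min\{\eta,|M_{ij}|\}\,\right]=O(1/P).
\]
\end{lemma}

The failure probability is polynomially small, so a constant number of repetitions handles all entries at once.

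\begin{lemma}\label{lem:median}
Let $M$ have at most $p^2$ entries, and let $t_{ij}\ge0$ be fixed. Suppose that a random matrix $\hat M$ satisfies $\Pr[|\hat M_{ij}-M_{ij}|>t_{ij}]=O(1/P)$ for each $(i,j)$. Then, with probability at least $1-1/p$, the entrywise median of $8D+1$ independent copies of $\hat M$ is within $t_{ij}$ of $M_{ij}$ for all $(i,j)$.
\end{lemma}

We apply the sketch to a set $A\subseteq[p]$ of $a\ge1$ rows of $S$. The procedure \texttt{Rows}$(A)$ sets
\[
K_1=K_2=P^{11}\lceil\sqrt{as}\,\rceil\quad\text{if }a\ge s,
\qquad
K_1=P^{11}a,\ \ K_2=P^{11}s\quad\text{if }a<s .
\]
It computes the sketch of $S_A$ as $\Phi_\ell=(H_\ell X_A)(G_\ell Y)^T$, decodes it, and returns the entrywise median of $8D+1$ independent runs. For empty $A$ it does nothing.

\begin{lemma}\label{lem:rows}
The output $L$ of \texttt{Rows}$(A)$ has at most $P^{O(1)}ar$ nonzero entries. With probability at least $1-1/p$,
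\[
|L_{ij}-S_{ij}|\le\min\{\eta,|S_{ij}|\}\qquad\text{for all }i\in A,\ j\in[p].
\]
The cost is $O(np)+P^{O(1)}\big(arn^{\omega-2}+n(ar)^{(\omega-1)/2}\big)$ if $a\ge s$, and $O(np)+P^{O(1)}nr^2$ if $a<s$.
\end{lemma}

Taking $A=[p]$, so that $a\ge s$, gives our first algorithm.

\begin{theorem}\label{thm:hash}
Fix $\epsilon>0$. Given $X,Y$ and $r\in[p]$, one can compute in
\[
O\Big(np+p^\epsilon\big(prn^{\omega-2}+n(pr)^{(\omega-1)/2}\big)\Big)
\]
operations a matrix $\hat S$ such that $\|\hat S-S\|_{\max}\le R_r(S)/(2\sqrt r)$ with probability at least $1-1/p$.
\end{theorem}

With $\omega\le9/4$, this is linear time for $n\ge p^{4/5}$ and $r\le p^{3/5-\delta}$. For smaller $n$ the term $prn^{\omega-2}$ becomes the obstacle.

\section{Sampling-based Algorithm}\label{sec:sample}

In Sections \ref{sec:pre} and \ref{sec:desc} we assume $n\le p$. The plan is to write $S=XFS_B$ for a small set $B$ of rows and a small matrix $F$, and then to replace $S_B$ by the sparse output of \texttt{Rows}$(B)$.

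\subsection{Preprocessing Stage -- Choosing the rows}\label{sec:pre}

Let $\Gamma=X^TX$, with pseudo-inverse $\Gamma^+$. The \emph{leverage scores} $\tau_i=\x_i^T\Gamma^+\x_i$ are the diagonal entries of the orthogonal projection $X\Gamma^+X^T$. Thus $0\le\tau_i\le1$ and $\sum_i\tau_i\le n$.

Given numbers $u_i\ge0$, put each $i\in[p]$ in $B$ independently with probability $\pi_i=\min\{1,Pu_i\}$. Define
\begin{equation}\label{eq:F}
W=\mathrm{diag}(1/\pi_k)_{k\in B},\qquad \Gamma_B=X_B^TWX_B,\qquad F=\Gamma_B^-X_B^TW .
\end{equation}
Here $\Gamma_B^-$ is any generalized inverse, meaning that $\Gamma_B\Gamma_B^-\Gamma_B=\Gamma_B$. A generalized inverse of an $n\times n$ matrix can be computed in $n^{\omega+o(1)}$ operations \cite{IMH}. If $C$ is symmetric and $v,w$ lie in its range, then $v^TC^-w=v^TC^+w$ for every choice of $C^-$.

\begin{lemma}\label{lem:lev}
In $O(np)+P^{O(1)}n^\omega$ operations one can compute $u_1,\dots,u_p\ge0$ such that, with probability $1-O(1/P)$,
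\begin{equation}\label{eq:u}
u_i\ge\tau_i\ \text{ for all } i,\qquad \sum_iu_i\le P^2n .
\end{equation}
For any $u$ satisfying \eqref{eq:u}, with probability $1-O(1/P)$ over $B$,
\begin{equation}\label{eq:B}
|B|\le P^4n,\qquad \Gamma_B\succeq\tfrac12\Gamma .
\end{equation}
\end{lemma}

The next lemma describes how an error in the sampled rows spreads to the other rows. Both of its bounds are needed. The first keeps each column approximately sparse. The second shows that single entries change very little, except in the few rows of high leverage.

\begin{lemma}\label{lem:spread}
Assume $\Gamma_B\succeq\frac12\Gamma$. Let $L$ be any $|B|\times p$ matrix, let $M=XFL$, and put
\[
e_j^2=\sum_{k\in B}\frac{(S_{kj}-L_{kj})^2}{\pi_k}.
\]
Then for all $i,j\in[p]$,
\[
\|S^{(j)}-M^{(j)}\|^2\le2e_j^2
\qquad\text{and}\qquad
(S_{ij}-M_{ij})^2\le2\tau_ie_j^2 .
\]
\end{lemma}

\subsection{Algorithm description}\label{sec:desc}

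Algorithm \ref{alg:trial} describes one trial. It never forms the matrix $M=XFL$. Instead it sketches each column of $M$ as a $p\times1$ matrix, using the same $H_\ell,G_\ell$ for all columns. These sketches have about $r$ rows and $L$ has about $nr$ nonzero entries, which accounts for the term $nr^2$ in the running time. The rows of high leverage are estimated separately. An integer parameter $q$ sets their number, and with it the final accuracy.

\begin{algorithm}[t]
\caption{\texttt{Trial}$(X,Y,r,q)$}\label{alg:trial}
\begin{algorithmic}[1]
\STATE Compute $u_1,\dots,u_p$ by Lemma \ref{lem:lev}, and draw $B$
\STATE If $\sum_iu_i>P^2n$ or $|B|>P^4n$, return the zero matrix
\STATE Compute $F$ by \eqref{eq:F}, and $L=\texttt{Rows}(B)$
\STATE Draw a sketch $(H_\ell,G_\ell)_{\ell=0}^D$ for $p\times1$ matrices, with $K_1=14rP^{12}$ and $K_2=P^{11}$
\STATE Compute $U_\ell=(H_\ell X)F$ for $\ell=0,\dots,D$, and set $\tilde S=0$
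\FOR{each $j$ with $L^{(j)}\ne0$}
\STATE Set $\tilde S^{(j)}=\texttt{Decode}(\Phi_0,\dots,\Phi_D)$, where $\Phi_\ell=(U_\ell L^{(j)})G_\ell^T$
\ENDFOR
\STATE Let $A=\{i:u_i>1/(2Pq)\}$, and replace $\tilde S_A$ by \texttt{Rows}$(A)$
\RETURN $\tilde S$
\end{algorithmic}
\end{algorithm}

Every step uses fresh randomness. The complete algorithm returns the entrywise median $\hat S$ of $8D+1$ independent trials.

\subsection{Theoretical analysis of the sampling-based algorithm}

\begin{theorem}\label{thm:sample}
Fix $\epsilon>0$. Given $X,Y$ and integers $1\le q\le r\le p$, one can compute in
\[
O\Big(np+p^\epsilon n\big(r^2+n^{\omega-1}+qrn^{\omega-2}\big)\Big)
\]
operations a matrix $\hat S$ such that $\|\hat S-S\|_{\max}\le R_r(S)/\sqrt q$ with probability at least $1-1/p$.
\end{theorem}

Apart from the cost of reading the data and the factor $p^\epsilon$, this running time does not depend on $p$.

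\subsection{Combining the two algorithms, and comparison with earlier bounds}

We use Theorem \ref{thm:hash} for $n\ge p^{2/3}$ and Theorem \ref{thm:sample} for $n<p^{2/3}$. With $\omega\le9/4$, this gives the main result.

\begin{theorem}\label{thm:main}
Fix $\epsilon>0$. There is a randomized algorithm that, given $X,Y\in\R^{p\times n}$ and $r\in[p]$, performs $O(np+nr^{2+\epsilon})$ operations and returns a matrix $\hat S$ such that, with probability at least $1-1/p$,
\[
\|\hat S-S\|_{\max}\le p^{-1/6}R_r(S).
\]
\end{theorem}

In particular, if every row and column of $S$ has at most $r$ nonzero entries, then $S$ is recovered exactly. For the problem of \cite{SN} we obtain the following.

\begin{corollary}\label{cor:main}
Fix $\epsilon,\delta>0$, let $p\ge64$, and let the sample covariance matrix $S$ be $(r,\mu,R,2)$-sparse. Given $r$ and $\mu$, the set $I=J_{3\mu/4}(\hat S)$ is computed in $O(np+nr^{2+\epsilon})$ operations. With probability at least $1-1/p$:
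\begin{enumerate}
\item[(i)] if $R<\mu/2$, then $I=J_\mu(S)$;
\item[(ii)] if $R\le p^{1/6}\mu/4$, then $J_\mu(S)\subseteq I\subseteq J_{\mu/2}(S)$.
\end{enumerate}
For $r\le p^{1/2-\delta}$, the same guarantees are achieved in $O(np)$ operations, without knowledge of $r$ or $R$. For $r\le p^{1-\delta}$ and $R<\mu/2$, the set $J_\mu(S)$ and the exact values of its entries are found in $O(npr)$ operations.
\end{corollary}

\begin{remark}[Dependence on $\omega$]
Theorems \ref{thm:hash} and \ref{thm:sample} use no numerical bound on $\omega$. We may assume $r\ge4$. Apply the first when $n\ge\sqrt{pr}$, and the second with $q=4$ otherwise. The error is at most $R_r(S)/2$, which suffices for part (i) of Corollary \ref{cor:main}, and the cost is
\[
O\Big(np+p^\epsilon n\big(r^2+(pr)^{(\omega-1)/2}\big)\Big).
\]
This is $O(np)$ for $r\le p^\rho$ whenever $\rho<\min\{\frac12,\frac{3-\omega}{\omega-1}\}$. Any bound $\omega\le7/3$ thus gives the full range $\rho<1/2$. The bound $\omega<2.372$ gives $\rho=0.457$, and Strassen's algorithm already gives $\rho=0.1$.
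\end{remark}

\begin{remark}[Remainders in $L_1$]
Shwartz and Nadler also ask about remainders bounded in $L_1$. Suppose that each row of a covariance matrix, after its $r$ largest entries are deleted, has $L_1$ norm at most $R'$. Deleting the next $r$ entries leaves entries of magnitude at most $R'/r$, so $R_{2r}(S)\le R'/\sqrt r$. Theorem \ref{thm:main} then gives the conclusion of part (ii) for $R'\le p^{1/6}\sqrt r\,\mu/4$.
\end{remark}

Elementary arguments show that both terms in the running time are needed.

\begin{theorem}\label{thm:lower}
Consider a randomized algorithm that lists $J_\mu(S)$, with probability at least $2/3$, on every data set whose sample covariance matrix is $(r,\mu,0,2)$-sparse. Its worst-case running time is $\Omega(np)$. If $nr\le p$, it is $\Omega(np+nr^2)$.
\end{theorem}

Hence the complexity of the problem is $\Theta(np)$ for every $n$ when $r\le p^{1/2-\delta}$. For $r=p^{1/2+\delta}$, linear time is impossible whenever $n\le p/r$.

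Table \ref{tab} compares the bounds. Its last column evaluates the dense products by the estimate $\MM(N,N^k,N)\le N^{1+k+1/(4k)+o(1)}$ for $k\ge1/2$ \cite[Corollary 1.2]{Uz}, which holds for any order of the three dimensions. Hashing alone does not reach the optimal exponent even with this estimate.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & \textit{Runtime bound} & \textit{At $n=r=\sqrt p$}\\\hline
Shwartz and Nadler \cite{SN} & $O(npr\log^2p)$ & $p^{2+o(1)}$\\\hline
Pagh \cite{Pagh} & $npr\,\mathrm{polylog}\,p$ & $p^{2+o(1)}$\\\hline
Bringmann, Fischer and Nakos \cite{BFN} & $\MM(p,n,r)\,\mathrm{polylog}\,p$ & $p^{1.5625+o(1)}$\\\hline
Hashing alone (Section \ref{sec:hash}) & $O(np+p^\epsilon\MM(\sqrt{pr},n,\sqrt{pr}))$ & $p^{1.53125+\epsilon}$\\\hline
\textbf{Theorem \ref{thm:main}} & $O(np+nr^{2+\epsilon})$ & $p^{1.5+\epsilon}$\\\hline
Lower bound, for $nr\le p$ & $\Omega(np+nr^2)$ & $p^{1.5}$\\\hline
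\end{tabular}
\caption{Cost of finding the large entries of an $(r,\mu,R,2)$-sparse matrix with $R<\mu/2$.}\label{tab}
\end{table}

\section{Relation between sample size and recovery of $\Sigma$}\label{sec:pop}

Suppose now that the observations are independent copies of a random vector $Z$, and that only its population covariance matrix $\Sigma$ is known to be sparse. Sampling noise then adds a remainder of norm about $\sqrt{p/n}$ to every row of $S$. For this reason the guarantee in \cite[Theorem 3]{SN} requires order $p\log p$ samples. Theorem \ref{thm:main} tolerates a larger remainder, and so needs fewer. Below, $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm \cite{Ver}.

\begin{corollary}\label{cor:pop}
Fix $\delta>0$ and let $p\ge4096$. Suppose that $\|Z_i\|_{\psi_2}\le\kappa$ for all $i$, and that $\Sigma$ is $(r,\mu,R,2)$-sparse with $R<\mu/2$ and $r\le p^{1/2-\delta}$. There is an absolute constant $C$ such that, for
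\[
n\ge C\max\{1,\kappa^4/\mu^2\}\,p^{2/3}\log p,
\]
the set $J_\mu(\Sigma)$ can be found in $O(np)$ operations with probability at least $1-2/p$.
\end{corollary}

\section{Summary}

The large entries of an approximately sparse covariance matrix can be found within a constant factor of the time needed to read the data. This holds for every sample size as long as each row has at most $p^{1/2-\delta}$ large entries, and the exponent $1/2$ is sharp.

Our algorithms rely on fast matrix multiplication and exact arithmetic. We have not studied their numerical stability, and we make no claim about their practical speed. It remains open whether linear time is possible without fast matrix multiplication, and whether the factor $r^\epsilon$ can be removed. The complexity is also not determined in general when both $r>\sqrt p$ and $nr>p$.

\appendix
\section{Appendix -- Proofs}

\subsection{Proof of Lemma \ref{lem:sketch}}
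\begin{proof}
The algorithm scans each $\Phi_\ell$ once and sets at most one entry per block. This gives the first claim.

Fix $(i,j)$, and define $z,z',\lambda$ by the formulas of Algorithm \ref{alg:decode}, whether or not the algorithm selects $(i,j)$.

\emph{Step 1: the noise is small.} Say that $(i',j')\ne(i,j)$ \emph{collides} if $h(i')=h(i)$ and $g(j')=g(j)$. This has probability $1/K_1$ if $j'=j$, probability $1/K_2$ if $i'=i$, and probability $1/(K_1K_2)$ otherwise. Let $w$ be the sum of $\min\{1,M_{i'j'}^2/\eta^2\}$ over the colliding pairs. The three hypotheses give $\E w\le3P^{-11}$. Thus $\Pr[w\ge1]\le3P^{-11}$. When $w<1$, the squares of the colliding entries sum to $\eta^2w$.

For an entry of block $(h(i),g(j))$ of some $\Phi_\ell$, call the total contribution of the colliding pairs its \emph{noise}. Let $\zeta$ be the sum of the squared noises over this block and over $\ell=0,\dots,D$. The variables $1/(\alpha_{i'}\beta_{j'})$ have mean zero and magnitude at most $1$, and they are uncorrelated for distinct pairs. The same holds for $\alpha',\beta'$. Hence $\E[\zeta\mid h,g]\le(D+1)\eta^2w$ when $w<1$. With $\nu=\eta/(96P^5)$, Markov's inequality gives
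\[
\Pr[\zeta\ge\nu^2]\le3P^{-11}+3(D+1)\,96^2/P=O(1/P).
\]

Suppose that $\zeta<\nu^2$. Then $z$ and $z'$ are both within $P^2\nu$ of $M_{ij}$, so
\begin{equation}\label{eq:lam}
\lambda\le48P^5\nu=\eta/2 .
\end{equation}
If moreover $|M_{ij}|\ge\eta$, then for every $\ell$ we have $|\Phi_\ell[i,j]|>\eta/P^2-\nu>\nu$, while all other entries of the block have magnitude less than $\nu$. In that case the algorithm selects $(i,j)$.

\emph{Step 2: the error bar is valid.} We claim that
\begin{equation}\label{eq:bar}
\Pr\big[\,|z-M_{ij}|>\lambda\,\big]\le1/P .
\end{equation}
Condition on all random choices except $\alpha_i$ and $\beta_j$. This fixes $z'$. Split the noise in $\Phi_1[i,j]$ into the contributions of column $j$, of row $i$, and of the remaining pairs. This gives fixed numbers $c_1,c_2,c_3$ with
\[
z-M_{ij}=c_1\alpha_i+c_2\beta_j+c_3\alpha_i\beta_j .
\]
Let $m=\max\{|c_1|,|c_2|,|c_3|\}$, so that $|z-M_{ij}|\le3mP^2$. If $m=0$ there is nothing to prove. Otherwise, exchanging the roles of $\alpha_i$ and $\beta_j$ if necessary, assume $m=\max\{|c_1|,|c_3|\}$.

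If $|c_3|<m/(2P)$, then $|c_1|=m$, and $|c_1+c_3\beta_j|\ge m/2$ for every value of $\beta_j$. If $|c_3|\ge m/(2P)$, then $|c_1+c_3\beta_j|\ge|c_3|/2\ge m/(4P)$ for all but at most one integer $\beta_j$. So for all but at most one value of $\beta_j$, the difference $z-z'$ is an affine function of $\alpha_i$ with slope at least $m/(4P)$ in magnitude. For such $\beta_j$ we have $|z-z'|\ge m/(8P)$ for all but at most one value of $\alpha_i$. Each variable takes $2P$ values. Hence with probability at least $1-1/P$ we have $\lambda\ge3mP^2\ge|z-M_{ij}|$, which is \eqref{eq:bar}.

\emph{Step 3: conclusion.} With probability $1-O(1/P)$, both $\zeta<\nu^2$ and $|z-M_{ij}|\le\lambda$ hold. If $(i,j)$ is not selected, then $\hat M_{ij}=0$ and $|M_{ij}|<\eta$, so the error equals $\min\{\eta,|M_{ij}|\}$. If it is selected, then $\hat M_{ij}$ is the point nearest to $0$ of an interval that contains $M_{ij}$. By \eqref{eq:lam}, this interval has length at most $\eta$. Thus $\hat M_{ij}$ lies between $0$ and $M_{ij}$, and within $\eta$ of $M_{ij}$.
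\end{proof}

\subsection{Proof of Lemma \ref{lem:median}}
\begin{proof}
The median leaves the interval $[M_{ij}-t_{ij},M_{ij}+t_{ij}]$ only if at least $4D+1$ of the copies do. This has probability at most $2^{8D+1}O(1/P)^{4D+1}=O(p^{-4})$, since $P^D\ge p$. A union bound over the entries gives a failure probability of $O(p^{-2})$, which is at most $1/p$ for large $p$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rows} and Theorem \ref{thm:hash}}
\begin{proof}
The columns of $S_A$ have $N_\eta\le\min\{a,s\}$, its rows have $N_\eta\le s$, and $N_\eta(S_A)\le as$. Both choices of $K_1,K_2$ therefore satisfy the hypotheses of Lemma \ref{lem:sketch}, and Lemma \ref{lem:median} gives the error bound. In both cases $K_1K_2\le P^{O(1)}ar$. This bounds the number of nonzero entries. The cost of decoding, and of sorting the lists to take medians, is also at most $P^{O(1)}ar$.

There are $O(1)$ matrices $\Phi_\ell$ to compute in total. Since $H_\ell$ and $G_\ell$ have one nonzero entry per column, drawing them and forming $H_\ell X_A$ and $G_\ell Y$ takes $O(np+(K_1+K_2)Pn)$ operations. If $a\ge s$, then by \eqref{eq:mm} the product of these two matrices costs $P^{O(1)}(arn^{\omega-2}+n(ar)^{(\omega-1)/2})$. If $a<s$, the ordinary product costs $P^{O(1)}asn\le P^{O(1)}nr^2$. In each case this also covers the term $(K_1+K_2)Pn$ and the decoding.

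Theorem \ref{thm:hash} is the case $A=[p]$, with $\eta$ as in \eqref{eq:eta}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lev}}

We use two known results.

\emph{Sparse embeddings} (Cohen \cite{Cohen}, with distortion $1/3$). Let $\theta>2$ and $0<\xi<1/2$. There is a random matrix $\Pi$ with $O(\theta n\log(n/\xi))$ rows and $p$ columns such that, for every fixed $X\in\R^{p\times n}$, with probability at least $1-\xi$,
\[
\tfrac23X^TX\preceq(\Pi X)^T(\Pi X)\preceq\tfrac43X^TX .
\]
The columns of $\Pi$ are independent. Each has $O(\lceil\log_\theta(n/\xi)\rceil)$ nonzero entries, of equal magnitude, with random signs and positions.

\emph{Matrix Chernoff bound} (Tropp \cite[Theorem 1.1]{Tropp}). Consider independent positive semidefinite $d\times d$ matrices of norm at most $1/P$ whose expectations sum to the identity. Their sum has smallest eigenvalue at least $1/2$ with probability at least $1-de^{-P/8}$.

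\begin{proof}
Take $\theta=P$ and $\xi=1/p$. Since $n\le p$, the matrix $\Pi$ has $P^{O(1)}n$ rows and $O(1)$ nonzero entries per column. Compute $\Pi X$, the matrix $\Gamma_1=(\Pi X)^T(\Pi X)$, and a generalized inverse $\Gamma_1^-$. Draw independent standard Gaussian vectors $w_1,\dots,w_{4D}$, and set
\[
v_t=\Gamma_1^-(\Pi X)^Tw_t,\qquad u_i=2P\max_{t\le4D}(\x_i^Tv_t)^2 .
\]
The total cost is $O(np)+P^{O(1)}n^\omega$.

Condition on a $\Pi$ for which $\frac23\Gamma\preceq\Gamma_1\preceq\frac43\Gamma$. Then $\Gamma_1$ and $\Gamma$ have the same range, which contains $\x_i$ and $(\Pi X)^Tw_t$. So $\x_i^Tv_t$ is a centered Gaussian variable of variance $\tau_i'=\x_i^T\Gamma_1^+\x_i\in[\frac34\tau_i,\frac32\tau_i]$. A standard Gaussian variable has magnitude below $P^{-1/2}$ with probability at most $P^{-1/2}$. Hence
\[
\Pr[u_i<\tau_i]\le\Pr[u_i<2\tau_i']\le P^{-2D}\le p^{-2}.
\]
Also $\E\sum_iu_i\le2P\cdot4D\cdot\frac32n$. A union bound and Markov's inequality give \eqref{eq:u}.

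Now fix $u$ satisfying \eqref{eq:u}. Then $\E|B|\le P^3n$, so $|B|\le P^4n$ with probability at least $1-1/P$. For the spectral bound, discard the rows with $\x_i=0$. The other rows have $\pi_i>0$. Work in the range of $\Gamma$, and put $y_i=(\Gamma^+)^{1/2}\x_i$. Then $\|y_i\|^2=\tau_i$ and $\sum_iy_iy_i^T$ is the identity. The independent matrices $\mathbf 1[i\in B]\,y_iy_i^T/\pi_i$ therefore have expectations summing to the identity. If $\pi_i<1$, the $i$-th matrix has norm at most $\tau_i/(Pu_i)\le1/P$. If $\pi_i=1$, it is deterministic, and we split it into $P$ equal parts of norm at most $1/P$. The matrix Chernoff bound gives $\Gamma_B\succeq\frac12\Gamma$, except with probability $ne^{-P/8}=O(1/P)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:spread}}
\begin{proof}
The range of $\Gamma_B$ is contained in that of $\Gamma$, and by hypothesis the two ranges are equal. All $\x_i$ lie in this range. Hence $XF=X\Gamma_B^+X_B^TW$ and $X\Gamma_B^+\Gamma_B=X$. Since $S_B=X_BY^T$,
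\[
XFS_B=X\Gamma_B^+\Gamma_BY^T=S .
\]
Put $Q=X\Gamma_B^+X_B^TW^{1/2}$. Then
\[
S-M=Q\cdot W^{1/2}(S_B-L),
\]
and the $j$-th column of $W^{1/2}(S_B-L)$ has norm $e_j$. As the ranges agree, $\Gamma_B^+\preceq2\Gamma^+$, so
\[
QQ^T=X\Gamma_B^+X^T\preceq2X\Gamma^+X^T .
\]
The matrix $X\Gamma^+X^T$ is an orthogonal projection with diagonal entries $\tau_i$. Thus $\|Q\|^2\le2$, and the $i$-th row of $Q$ has squared norm at most $2\tau_i$. These give the first and second bounds, respectively.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sample}}
\begin{proof}
If $n>p$, then by \eqref{eq:mm} we can compute $S$ exactly in $P^{O(1)}n^\omega$ operations. So let $n\le p$.

\emph{Accuracy.} By Lemma \ref{lem:median}, it suffices to show that for each fixed $(i,j)$, one trial gives $|\tilde S_{ij}-S_{ij}|\le R/\sqrt q$ with probability $1-O(1/P)$. Let
\[
V_j=\sum_{k\in B}\frac{\min\{1,S_{kj}^2/\eta^2\}}{\pi_k}.
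\]
For any $u$ we have $\E[V_j\mid u]\le N_\eta(S^{(j)})\le5r$. By Markov's inequality and Lemmas \ref{lem:rows} and \ref{lem:lev}, the following all hold with probability $1-O(1/P)$:
\begin{itemize}
\item the bounds \eqref{eq:u} and \eqref{eq:B}, so that the trial does not stop at line 2;
\item $V_j\le rP$;
\item $|L_{kj}-S_{kj}|\le\min\{\eta,|S_{kj}|\}$ for all $k\in B$.
\end{itemize}
Condition on $u$, $B$ and $L$ with these properties. This fixes $A$ and $M=XFL$, and it gives
\begin{equation}\label{eq:ej}
e_j^2\le\eta^2V_j\le\eta^2rP=PR^2/4 .
\end{equation}
Note also that $\eta\le R/(2\sqrt q)$, because $q\le r$.

If $i\in A$, Lemma \ref{lem:rows} gives $|\tilde S_{ij}-S_{ij}|\le\eta$ with probability at least $1-1/p$, and we are done.

If $i\notin A$, then $\tau_i\le u_i\le1/(2Pq)$. Lemma \ref{lem:spread} and \eqref{eq:ej} give
\begin{equation}\label{eq:entry}
|M_{ij}-S_{ij}|\le\sqrt{2\tau_i}\,e_j\le\frac{R}{2\sqrt q}.
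\end{equation}
For all real $x,y$ we have $\min\{1,(x+y)^2\}\le2\min\{1,x^2\}+2y^2$. With the first bound of Lemma \ref{lem:spread}, this yields
\[
N_\eta(M^{(j)})\le2N_\eta(S^{(j)})+\frac{2\|S^{(j)}-M^{(j)}\|^2}{\eta^2}\le10r+4rP\le14rP=\frac{K_1}{P^{11}} .
\]
Each row of the $p\times1$ matrix $M^{(j)}$ has $N_\eta\le1=K_2/P^{11}$. So $M^{(j)}$ satisfies all three hypotheses of Lemma \ref{lem:sketch}.

If $L^{(j)}=0$, then $\tilde S_{ij}=0=M_{ij}$. Otherwise line 7 decodes the sketch of $M^{(j)}$, because $U_\ell L^{(j)}=H_\ell M^{(j)}$. The sketch is drawn independently of $M$, so $|\tilde S_{ij}-M_{ij}|\le\eta$ with probability $1-O(1/P)$. In both cases \eqref{eq:entry} then gives $|\tilde S_{ij}-S_{ij}|\le R/\sqrt q$.

\emph{Running time.} Lines 1 and 2 cost $O(np)+P^{O(1)}n^\omega$. Whenever the trial passes line 2, we have
\[
|B|\le P^4n,\qquad |A|\le2Pq\sum_iu_i\le2P^3nq .
\]
The remaining costs are as follows.
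\begin{itemize}
\item Computing $\Gamma_B$, $\Gamma_B^-$ and $F$ takes $P^{O(1)}n^\omega$ operations.
\item By Lemma \ref{lem:rows}, the two calls to \texttt{Rows} take
\[
O(np)+P^{O(1)}n\big(qrn^{\omega-2}+(nqr)^{(\omega-1)/2}+r^2\big)
\]
operations. Since $0\le(\omega-1)/2\le1$,
\[
(nqr)^{(\omega-1)/2}=n^{\omega-1}(qr/n)^{(\omega-1)/2}\le n^{\omega-1}+qrn^{\omega-2}.
\]
\item In line 5, forming $H_\ell X$ takes $O(np)+P^{O(1)}nr$ operations. Multiplying it by $F$ takes $P^{O(1)}\MM(r,n,n)$ operations. This is at most $P^{O(1)}n^\omega$ if $r\le n$, and at most $P^{O(1)}nr^2$ if $r>n$.
\item The matrix $L$ has at most $P^{O(1)}nr$ nonzero entries, and hence at most that many nonzero columns. The matrices $U_\ell$ have $P^{O(1)}r$ rows. In lines 6--8, each nonzero entry of $L$ therefore costs $P^{O(1)}r$ operations in the products $U_\ell L^{(j)}$. Each nonzero column costs a further $O(K_1K_2P^2)=P^{O(1)}r$ operations to form and decode its sketch. The total is $P^{O(1)}nr^2$.
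\end{itemize}
A trial returns at most $P^{O(1)}(nr^2+nqr)\le P^{O(1)}nr^2$ entries. Replacing the rows in $A$ and taking medians over the $O(1)$ trials thus costs $O(p)+P^{O(1)}nr^2$. Summing these bounds and choosing $\gamma$ small enough proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
We may assume $\epsilon\le1$. Append zero rows to $X$ and $Y$ until they have $p'=\max\{p,\lceil r^{2+\epsilon}\rceil\}$ rows, and replace $r$ by $r'=\lceil(p')^{1/(2+\epsilon)}\rceil\ge r$. Neither change increases $R_r(S)$, and $np'=O(np+nr^{2+\epsilon})$. It therefore suffices to obtain running time $O(np)$ when $r=\lceil p^{1/(2+\epsilon)}\rceil$. In this case
\[
r=O(p^{1/2-\delta})\quad\text{with }\delta=\tfrac12-\tfrac1{2+\epsilon}>0,
\qquad\text{and}\qquad
r\ge q:=\lceil p^{1/3}\rceil .
\]
We apply Theorems \ref{thm:hash} and \ref{thm:sample} with $\epsilon'=\min\{\delta,1/16\}$ in place of $\epsilon$, and use $\omega\le9/4$.

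If $n\ge p^{2/3}$, Theorem \ref{thm:hash} gives error at most $R_r(S)/(2\sqrt r)\le p^{-1/6}R_r(S)$. The terms multiplied by $p^{\epsilon'}$ in its running time are at most
\[
prn^{1/4}=n\cdot prn^{-3/4}\le n\,p^{1/2}r=O(np^{1-\delta}),\qquad n(pr)^{5/8}=O(np^{15/16}).
\]

If $n<p^{2/3}$, Theorem \ref{thm:sample} gives error at most $R_r(S)/\sqrt q\le p^{-1/6}R_r(S)$. The terms multiplied by $p^{\epsilon'}n$ in its running time are at most
\[
r^2=O(p^{1-2\delta}),\qquad n^{5/4}\le p^{5/6},\qquad qrn^{1/4}=O(p^{1/2}r)=O(p^{1-\delta}).
\]
In both cases the total is $O(np)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}
\begin{proof}
If $R\le p^{1/6}\mu/4$, Theorem \ref{thm:main} gives $\|\hat S-S\|_{\max}\le\mu/4$, which implies (ii). If $R<\mu/2$, then $R\le p^{1/6}\mu/4$ because $p\ge64$. In addition, every entry outside $J_\mu(S)$ has magnitude at most $R<\mu/2$. So $J_{\mu/2}(S)=J_\mu(S)$, and (i) follows from (ii).

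For $r\le p^{1/2-\delta}$, run the algorithm with $\lfloor p^{1/2-\delta}\rfloor$ in place of $r$, and with $\epsilon$ so small that $(\frac12-\delta)(2+\epsilon)\le1$. For $r\le p^{1-\delta}$, choose $\epsilon$ with $(1-\delta)(1+\epsilon)\le1$, so that $nr^{2+\epsilon}\le npr$. Stop if $|I|>pr$, which does not happen when $I=J_\mu(S)$. Otherwise evaluate each entry in $I$ directly, at a cost of $O(n)$ per entry.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Suppose that the algorithm always reads at most $np/4$ of the data values. On the all-zero data set it returns the empty list with probability at least $2/3$, and some position is read with probability at most $1/4$. Change the value at this position to $\sqrt{n\mu}$. The new sample covariance matrix has one diagonal entry equal to $\mu$ and is zero elsewhere. On the new input, the algorithm returns the empty list with probability at least $2/3-1/4>1/3$. This is a contradiction.

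Now let $nr\le p$. The vectors in $\R^n$ with zero sum form a space of dimension $n-1$. Choose an orthogonal basis of it whose vectors have squared norm $(n-1)\mu$. Use each basis vector as the observations of $r$ different variables, and let all other variables be zero. Then $S$ is $(r,\mu,0,2)$-sparse and $|J_\mu(S)|=(n-1)r^2$. Listing this set takes $\Omega(nr^2)$ operations.
\end{proof}

\subsection{Proof of Corollary \ref{cor:pop}}
\begin{proof}
Shifting $Z$ does not change $S$, so we may center $Z$, at the cost of doubling $\kappa$. Then $S_{ij}=\frac n{n-1}(\overline{Z_iZ_j}-\overline{Z_i}\,\overline{Z_j})$, where bars denote sample means. The products $Z_iZ_j$ have sub-exponential norm $O(\kappa^2)$, and $|\Sigma_{ij}|=O(\kappa^2)$. Apply the Bernstein and Hoeffding inequalities \cite[Propositions 5.16 and 5.10]{Ver} to these sample means, and take a union bound. Since $n\ge\log p$, with probability at least $1-1/p$,
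\[
\|S-\Sigma\|_{\max}\le t:=C_0\kappa^2\sqrt{(\log p)/n}
\]
for an absolute constant $C_0$. If $C$ is large enough, then $t\le\mu/(16p^{1/3})$.

On this event $R_r(S)\le R+t\sqrt p$. Theorem \ref{thm:main}, with $\epsilon$ small enough, takes $O(np)$ operations. Except with a further probability $1/p$, its output satisfies
\[
\|\hat S-\Sigma\|_{\max}\le t+p^{-1/6}(R+t\sqrt p)\le2tp^{1/3}+R/4<\mu/4 .
\]
Every entry of $\Sigma$ has magnitude either at least $\mu$ or less than $\mu/2$. Hence $J_{3\mu/4}(\hat S)=J_\mu(\Sigma)$.
\end{proof}

\end{document}
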